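# Tower-Type Horizons for Safety Guarantees with Iterated Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for Gaussian process (GP) dynamics are usually computed over a finite horizon, whereas the certified controller runs indefinitely. We ask how long the horizon must be to account for almost all of the risk. The answer is at least a tower of exponentials whose height grows linearly with the state dimension $n$. Namely, for $n\ge5$, the probability that the first violation occurs after time $T$ is at least $c\,(\log\cdots\log T)^{-4}$, with $\lfloor (n-1)/2\rfloor$ logarithms. This holds for every squared-exponential posterior with noisy observations, whatever the data, the hyperparameters and the smooth feedback policy. We also construct models with uncertainty of size $\sigma$ that, with probability tending to one, stay safe for a tower of exponentials in $\sigma^{-1/5}$ steps and then fail. Both results come from a new type of chaotic transient, produced by a chain of invariant circles of increasing unstable dimension.

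## I. Introduction

A GP model of a dynamical system is a probability distribution over transition maps. Iterating the map gives a distribution over trajectories, and hence a probability of leaving a safe set. Polymenakos et al. [1] gave formal bounds on such iterative predictions up to a chosen horizon $H$. They proposed using these bounds to decide whether a learned controller may be deployed.

This leaves open how to choose $H$. Suppose that the probability of a violation within $H$ steps could be computed exactly. It converges to the probability that a violation ever occurs, and the gap is the risk that the safety check does not see. One might expect the gap to close quickly. The map is smooth and does not change with time, and its randomness should remove the fine tuning that long transients seem to require.

We show that the gap closes extraordinarily slowly, for every model in the standard class. Our contributions are:

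- We prove that the horizon needed to capture all but $\epsilon$ of the risk is at least a tower of $\lfloor (n-1)/2\rfloor$ exponentials in $c\,\epsilon^{-1/4}$.
- We show that the effect is not confined to rare events. There are uniformly smooth models for which the risk within a tower-type horizon tends to zero while the total risk tends to one.
- We identify the dynamical mechanism, and prove that it survives random perturbations of all coordinates of the map.

## II. Related Work

Moment matching [2], [3] approximates multi-step GP predictions. Formal enclosures of trajectories were obtained by propagating sets [1], [4] and by sampling [5]. Hewing et al. [6] and Ridderbusch et al. [7] stressed that the map is drawn once, so that successive evaluations are correlated. We use this interpretation. Sufficient conditions for safety at all times come from Lyapunov functions [8], abstractions [9] and terminal sets [4], [5]. These works do not determine how much risk lies beyond a given horizon.

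The closest results concern chaotic transients. Grebogi, Ott and Yorke [10] found *superpersistent* transients, with lifetime about $\exp(Cp^{-1/2})$ at distance $p$ from a bifurcation. For random $p$ this suggests a tail of order $(\log T)^{-2}$. Do and Lai [11] reported doubly exponential lifetimes, with escape caused by dynamical noise.

Ilyashenko and Negut [12] constructed parts of attractors that are visited with frequency $2^{-M}$, where $M$ is a parameter of moderate size. Ilyashenko and Volk [13] obtained $2^{-M^k}$ for step skew products of dimension $3k$. They record a question of Thurston: can the rate be a tower of exponentials whose height grows with the dimension? Corollary 2 gives such a rate for random smooth non-invertible maps. It does not address the structurally stable setting of [12], [13].

We borrow three ideas. The bottlenecks are those of [10]. Passing along a chain of minimal invariant circles is Arnold's transition-chain argument [14]. Deducing positive measure from a Lipschitz bound on the rotation number is due to Herman [15]. The new ingredient is a chain whose passage times must grow by one exponential per link.

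## III. Lower Bounds on the Prediction Horizon

### A. Setting

Given a GP $\mathbf f_{\rm ol}$ on states and inputs and a policy $\pi$, consider the closed loop
$$\mathbf x_{t+1}=\mathbf f(\mathbf x_t),\qquad \mathbf f(x)=\mathbf f_{\rm ol}(x,\pi(x)),\qquad \mathbf x_t\in\mathbb R^n .$$
The initial state is independent of $\mathbf f$. The safe set $S$ is any Borel set such that both $S$ and its complement have interior points. Let $\tau=\inf\{t\ge 0:\mathbf x_t\notin S\}$.

Throughout, $n\ge5$ and
$$q=\lfloor (n-1)/2\rfloor .$$
A superscript $(q)$ denotes $q$-fold composition. The integer $r\ge3$ is the absolute constant of Fact 2 below.

**Assumption 1.** For every closed ball $B$, the restriction of $\mathbf f$ to $B$ is a Gaussian random element of $C^r(B;\mathbb R^n)$ whose law has full support.

### B. Bounds for Multi-Step Predictions

**Theorem 1.** *Let Assumption 1 hold, and let $\mathbf x_0$ be a non-degenerate Gaussian vector. There is $c>0$ such that, for all large $T$,*
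$$P(T<\tau<\infty)\ \ge\ \frac{c}{(\log^{(q)}T)^{4}} .$$

Let $H(\epsilon)$ be the least $H$ with $P(\tau<\infty)\le P(\tau\le H)+\epsilon$. Theorem 1 implies that $H(\epsilon)\to\infty$ as $\epsilon\to0$. Taking $T=H(\epsilon)$ gives the following.

**Corollary 1** (of Theorem 1). *There is $c'>0$ such that $H(\epsilon)\ge\exp^{(q)}(c'\epsilon^{-1/4})$ for all small $\epsilon$.*

The constant $c$ depends on the model and may be very small. In the next result, late failure is the typical behaviour.

**Theorem 2.** *There are a ball $B_0\subset S$ and smooth maps $\mu_\sigma$, with derivatives of each order bounded uniformly for small $\sigma>0$, with the following property. Let $\mathbf h$ be any centred GP satisfying Assumption 1. If $\mathbf f=\mu_\sigma+\sigma\mathbf h$ and $\mathbf x_0$ is uniform on $B_0$, then*
$$\lim_{\sigma\to0}P\big(\exp^{(q)}(\sigma^{-1/5})<\tau<\infty\big)=1 .$$

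**Corollary 2** (of the proof of Theorem 2). *In the same setting, with probability tending to one, the trajectory is outside $S$ at infinitely many times, and any two of these times are at least $\exp^{(q-1)}(\sigma^{-1/5})$ apart.*

The proofs are given in Section VI.

### C. The Bayesian Learning Setting

Assumption 1 covers the usual models. Give each output an independent squared-exponential prior with a $C^r$ mean. Condition on finitely many observations with Gaussian noise of positive variance, and let $\pi$ be any $C^r$ policy.

The support of a Gaussian measure is its mean plus the closure of its Cameron–Martin space [19]. For this prior, that space contains all polynomials multiplied by a fixed Gaussian function. It is therefore dense in $C^r$ on any product of balls. The posterior is equivalent to the prior, so it has the same support. Finally, $f_{\rm ol}\mapsto f_{\rm ol}(\cdot,\pi(\cdot))$ is continuous, linear and onto, so it preserves full support. The same argument applies to Matérn kernels with $\nu>r$, whose Cameron–Martin spaces contain $C_c^\infty$.

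### D. Consequences for Safety Checks

The results concern exact probabilities, so tighter tubes or more rollouts do not avoid them. Theorem 1 also bounds $P(\tau<\infty\mid\tau>T)$ from below, which limits what can be inferred from survival alone.

Resampling the map independently at every step hides the effect. For bounded $S$, the exit time then has an exponential tail.

Certificates that close on themselves are not affected. An example is a set $K\subset S$ with $\mathbf f(K)\subset K$ with high probability. Our results show that a long prediction horizon is not a general substitute for such a certificate.

## IV. A Slowly Failing System

### A. The Mechanism

An expanding circle coordinate $\varphi$ generates symbols, which select the map applied to the other coordinates. Failure requires a run through stages $0,\dots,k$. In each stage a phase $\theta$ moves around a circle. At the gate between two stages, the phase error is copied into a new unstable coordinate, which must stay small until the run ends.

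Suppose that $\ell$ steps precede a stage and $\ell$ steps follow it. Contraction then fixes its entry phase, and expansion fixes its exit phase, both to precision $4^{-\ell}$. A typical rotation needs exponentially many steps in $\ell$ to join two such phases. The first and last stages are made long by bottlenecks. Stage lengths therefore gain one exponential per stage, from both ends towards the middle.

### B. The Reference Maps

Put $k=n-3$, $b=\eta=10^{-3}$, $\kappa=\eta/2$, $\delta=10^{-6}$ and $\mathbb T=\mathbb R/\mathbb Z$. Choose $\gamma>0$ so that
$$\mathcal D=\{\omega':\ |m\omega'-p|\ge\gamma m^{-2}\text{ for all integers }p\text{ and }m\ge1\}$$
has positive measure. Fix a density point $\omega\in\mathcal D\cap(0,1)$. Let $\mathcal J=\{-1,1,2,\dots,k-1\}$, and set
$$g_j(\theta)=\theta+\omega\quad(j\in\mathcal J),\qquad g_0(\theta)=g_k(\theta)=\theta+b\sin^2\!\big(\pi(\theta-\tfrac18)\big).$$
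Let $\operatorname{sat}$ be smooth, odd and non-decreasing, with $\operatorname{sat}(y)=5y$ for $|y|\le10\delta$ and $|\operatorname{sat}|\le60\delta$.

The phase space is the $n$-dimensional solid torus
$$V=\{(\varphi,\zeta,y)\in\mathbb T\times\mathbb C\times\mathbb R^k:\ |\zeta|\le2,\ |y|_\infty\le2\}.$$
Write $z=(\zeta,y)$, and $\zeta=(1+\rho)e^{2\pi i\theta}$ near the unit circle. For parameters $a=(a_{-1},\dots,a_k)\in[-1,1]^{k+2}$, define the following *fibre maps* $z\mapsto z^+$.

- **Reset:** $\zeta^+=1$, and $y_i^+=5\delta$ for all $i$.
- **Stage $j$**, for $-1\le j\le k$: $\theta^+=g_j(\theta)+a_j$ and $\rho^+=\kappa\rho$. Also $y_i^+=\operatorname{sat}(y_i)$ for $i\le j$, and $y_i^+=5\delta+\kappa(y_i-5\delta)$ for $i>j$.
- **Gate $-1$:** $\theta^+=\frac1{40}\sin2\pi\theta$, $\rho^+=0$, and $y_i^+=5\delta$ for all $i$.
- **Gate $j$**, for $0\le j<k$: $\zeta^+=1$ and $y_{j+1}^+=\operatorname{sat}(\cos2\pi\theta)$. Also $y_i^+=\operatorname{sat}(y_i)$ for $i\le j$, and $y_i^+=5\delta$ for $i>j+1$.
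- **Gate $k$:** $\zeta^+=1$, $y_1^+=\chi(\theta,y)$, and $y_i^+=0$ for $i>1$.

Here $\chi$ is smooth with values in $[0,1]$. It equals $1$ when $\theta\in[0.4,0.6]$ and $|y|_\infty\le\delta/2$. It vanishes unless $\theta\in[\frac14,\frac34]$ and $|y|_\infty\le\delta$.

These formulas apply for $|\rho|\le\frac14$. Extend each by a smooth convex interpolation, so that it equals the reset map for $|\rho|\ge\frac12$. Let $L$ bound the $z$-derivatives of all fibre maps, and put $N=10(L+1)$.

Let $p_j=(j+1)/(k+3)$ for $-1\le j\le k+1$. Choose $0<\beta\le\delta$ with $(2N+10)\beta<1/(k+3)$. Stage $j$ has centre $p_j$, and gate $j$ has centre $p_j+5\beta$. Each has a *core*, the closed interval of radius $\beta$ about its centre, and a *zone*, the open interval of radius $2\beta$. The complement of the zones is the *reset region*. Define
$$E(\varphi)=\begin{cases}p_j+N(\varphi-p_j)&\text{on the zone of stage }j,\\ p_{j+1}+N(\varphi-p_j-5\beta)&\text{on the zone of gate }j.\end{cases}$$
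Extend $E$ to a smooth circle map with $E'\ge N$ that wraps each gap between zones at least twice around $\mathbb T$.

The reference map is $F_a(\varphi,z)=(E(\varphi),z^+)$. On each core, $z^+$ is the corresponding fibre map. On the reset region it is the reset map. On the rest of a zone it is a smooth convex combination of the two, with weights depending only on $\varphi$. Then $F_a(V)\subset\operatorname{int}V$, and $|y^+|_\infty\le\frac14$ outside the zone of gate $k$.

Embed $V$ in $\mathbb R^n$ by $((3+\operatorname{Re}\zeta)e^{2\pi i\varphi},\operatorname{Im}\zeta,y)$. The compact sets $V_0=\{y_1\le\frac13\}$ and $V_1=\{y_1\ge\frac23\}$ are strictly separated by a hyperplane, so they lie in disjoint closed balls. After a diffeomorphism of $\mathbb R^n$ that shrinks and moves these balls,
$$V_0\subset S,\qquad V_1\cap S=\emptyset .$$
Extend $F_a$ to a compactly supported map of $\mathbb R^n$, smoothly in $(x,a)$. Let $V_{\rm s}$ be the part of $V_0$ over the reset region.

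### C. Perturbations

The *chamber* of stage $j$ or gate $j$ consists of the points with $\varphi$ in its core and
$$|\rho|\le\delta,\qquad |y_i|\le\delta\ \ (i\le j),\qquad |y_i-5\delta|\le\delta\ \ (i>j).$$
For gates $0\le j<k$ we also require $\theta\in W_+$ or $\theta\in W_-$, where $W_\pm=\{|\theta\mp\frac14|\le\delta\}$. These count as two chambers. In a chamber we use the maximum metric in the coordinates $(u,\theta,s)$, where
$$u=(\varphi,(y_i)_{i\le j}),\qquad s=(\rho,(y_i)_{i>j}).$$

Consider a family $(f_a)$ indexed by a possibly degenerate box $Q\subset[-\varepsilon,\varepsilon]^{k+2}$. It is *$\varepsilon$-admissible* if, in the coordinates of $V$, the error $\Delta_a=f_a-F_a$ satisfies
$$\|\Delta_a\|_{C^r(V)}\le\varepsilon,\qquad \|\Delta_a-\Delta_{a'}\|_\infty\le\varepsilon|a-a'|_\infty .$$
We call the family and its members *admissible* if $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is chosen sufficiently small after all the constants above. In particular, $V$ is forward invariant and $|a|_\infty\le\beta/100$. In chamber coordinates, the error and its Lipschitz constant in $(x,a)$ are at most $C\varepsilon\le\beta/100$. Constants $c,C>0$ may change from line to line.

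We use two classical results.

**Fact 1** ([16], Theorem 4.1). Suppose a $C^l$ map is a diffeomorphism near a compact invariant $C^l$ submanifold that is $l$-normally hyperbolic. Then every $C^l$-close map has an invariant $C^l$ submanifold that is $C^l$-close to it.

**Fact 2** (local conjugacy; [17] and [18], Annexe). There is an absolute integer $r\ge3$ with the following property. Let $G$ be a lift of a circle diffeomorphism with rotation number $\operatorname{rot}G=\omega'\in\mathcal D$, and let $\lambda>0$. If $\|G-\mathrm{id}-\omega'\|_{C^r}$ is small enough in terms of $\gamma$ and $\lambda$, then $\Lambda\circ G=\Lambda+\omega'$ for a lift $\Lambda$ of a $C^1$ diffeomorphism with $|\Lambda'-1|\le\lambda$.

Conjugating any other lift $\tilde G$ by $\Lambda$ gives
$$|\operatorname{rot}\tilde G-\operatorname{rot}G|\le(1+\lambda)\|\tilde G-G\|_\infty. \tag{1}$$

The central circle of each stage chamber is invariant under $F_0$, with normal expansion at least $5$ and normal contraction $\kappa$. By Fact 1, an admissible map has a nearby invariant circle $\Gamma_j$, which is a graph over $\theta$. Let $G_j$ be the lifted map induced on $\theta$. It is $C^r$-close to $g_j$ for $j\in\mathcal J$, and $C^2$-close for $j=0,k$. Put
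$$\Phi_j=\operatorname{rot}G_j\quad(j\in\mathcal J),\qquad \Phi_j=\min_\theta\,(G_j(\theta)-\theta)\quad(j=0,k).$$

A *run* is an orbit segment that visits the chambers
$$(\text{stage }0)^{m_0},\ \text{gate }0,\ (\text{stage }1)^{m_1},\ \dots,\ \text{gate }k-1,\ (\text{stage }k)^{m_k},$$
with all $m_j\ge1$. Its first point must have $|\theta|\le\frac1{30}$, and the image of its last point must have $\theta\in[\frac14,\frac34]$.

Let $\Psi(x)=2^{x/2}$. For $1\le j<k$, a map is *$(j,\ell)$-resonant* if it has a run with
$$\sum_{i<j}m_i\ge\ell,\qquad \sum_{i>j}m_i\ge\ell,\qquad m_j\le\Psi(\ell).$$

**Proposition 1.** *In an admissible family, consider any line parallel to the $a_j$-axis. The parameters on it that are $(j,\ell)$-resonant for some integer $\ell\ge M$ have total length at most $C2^{-M/2}$.*

**Proposition 2.** *Let $M\ge10$ be an integer, and let an admissible map satisfy:*

1. *$\Phi_j$ is irrational for all $j\in\mathcal J$;*
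2. *$0<\Phi_0,\Phi_k\le1/(4M^2)$;*
3. *the map is not $(j,\ell)$-resonant for any $j$ and any $\ell\ge M$.*

*Then almost every orbit in $V$ visits $V_1$ infinitely often. Every run has a stage of length at least $\Psi^{(q-1)}(M)$. With $T=\Psi^{(q)}(M)$,*
$$\operatorname{vol}\{x_0\in V_{\rm s}:\tau\le T\}\le C/T .$$

## V. Conclusions and Future Work

Finite-horizon predictions of a GP model approach its total risk no faster than a power of an iterated logarithm. Every two state dimensions add one logarithm.

We prove lower bounds only, and do not know whether the height $q$ is optimal. The constant in Theorem 1 is not explicit, and its dependence on the data is open. Our model also has no process noise. It would be useful to know how much noise removes the tower.

## VI. Proofs

All maps in the lemmas are admissible.

**Lemma 1.** *If $x_0\in V$ lies over the reset region and $x_t\notin V_0$ for some $t\ge1$, then $x_1,\dots,x_{t-1}$ contains a run.*

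*Proof.* A point in a zone but outside its core is mapped to the reset region. So is the whole zone of gate $k$. The image of the core of stage $j$ meets only the zones of stage $j$ and gate $j$. The image of the core of gate $j<k$ meets only those of stage $j+1$ and gate $j+1$. These statements hold for $E$ with margin $3\beta$, so they persist.

The point $x_{t-1}$ lies in the zone of gate $k$. Consider the stretch from just after the last preceding reset up to $x_{t-1}$. All its points except possibly the last lie over cores, and $|\rho|\le\delta$ throughout. Since $x_t\notin V_0$, we have $\chi(x_{t-1})>0$. Thus $|y|_\infty\le\delta$ and $\theta\in[\frac14,\frac34]$ at time $t-1$.

A coordinate with $|y_i|>\delta$ keeps this property while it is updated by $\operatorname{sat}$. The reset leaves $y_1$ near $5\delta$, so the stretch must contain gate $0$, and hence all later gates. For the same reason, $|y_i|\le\delta$ at all times after gate $i-1$. This forces $\theta\in W_\pm$ at that gate. Until then, $y_i$ stays within $\delta$ of $5\delta$.

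Finally, $|\theta|\le\frac1{30}$ immediately after a reset or a gate. None of the stages $0,\dots,k$ can therefore be skipped. ∎

Now compare an orbit segment of $f_a$ with one of $f_{a'}$. Assume that at each time both lie in the same chamber, which is that of a stage or of a gate $0\le j<k$. Let $d^u_t,d^\theta_t,d^s_t$ be their distances in the three groups of coordinates, with $d^\theta_t$ measured on the circle. Put
$$\alpha=|a-a'|_\infty,\qquad d_t=\max(d^u_t,d^\theta_t,d^s_t,\alpha).$$
Always $d^u_t,d^s_t\le2\delta$ and $d^s_{t+1}\le\eta d_t$. At a stage step, the definitions give
$$d^u_{t+1}\ge5d^u_t-\eta d_t,\qquad \tfrac12d^\theta_t-\alpha-\eta d_t\le d^\theta_{t+1}\le2d^\theta_t+\alpha+\eta d_t. \tag{2}$$
At a gate step they give
$$d^u_{t+1}\ge5\max(d^u_t,d^\theta_t)-\eta d_t,\qquad d^\theta_{t+1}\le\eta d_t. \tag{3}$$

**Lemma 2.**

(a) *If $d^u_t=d_t$, then $d^u_{t+1}=d_{t+1}\ge4d_t$.*

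(b) *If $d^s_{t+1}=d_{t+1}$, then $d^s_t=d_t\ge4d_{t+1}$.*

*Proof.* In (a), $d^u_{t+1}\ge4d_t$, while $d^\theta_{t+1}$, $d^s_{t+1}$ and $\alpha$ are at most $4d_t$.

In (b), $d_{t+1}\le\eta d_t$. By (2) and (3), each of $d^u_t,d^\theta_t,\alpha$ is at most $4d_{t+1}+2\eta d_t\le6\eta d_t$. The maximum defining $d_t$ is therefore attained by $d^s_t$. ∎

**Lemma 3.** *A point with a bi-infinite orbit in the chamber of stage $j$ lies on $\Gamma_j$. In an $\varepsilon$-admissible family,*
$$\|G_{j,a}-g_j-a_j\|_\infty\le C\|\Delta_a\|_\infty,\qquad \|G_{j,a}-G_{j,a'}\|_\infty\le(1+C\varepsilon)|a-a'|_\infty .$$

*Proof.* Take two bi-infinite orbits in the chamber with the same $\theta$ at time $0$. If $d_0>\alpha$, Lemma 2 makes $d^u$ or $d^s$ unbounded. Hence $d_0=\alpha$. For $\alpha=0$ this proves the first claim. For orbits on the two circles it proves the last inequality. The remaining inequality holds because the $\theta$-component of $F_a$ is $g_j(\theta)+a_j$ throughout the chamber. ∎

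**Lemma 4.** *Let $j\in\{0,k\}$.*

(a) *For two orbit segments of one map in the chamber of stage $j$, the difference of the lifted phases cannot pass from $\ge3\delta$ to $\le-3\delta$.*

(b) *If $0<\Phi_j\le1/(4M^2)$ and $M\ge10$, then $m_j\ge M$ in every run.*

*Proof.* (a) The difference $D_t$ changes by at most $2b$ per step. Passing to a subsegment, we may assume that $3\delta\le|D_t|<\frac12$ at both ends, with opposite signs. Then $d^s<d$ at the start and $d^u<d$ at the end. By Lemma 2, both inequalities hold throughout, so $d_t=d^\theta_t\le|D_t|$. Since $g_j'\ge0.99$ and the error contributes at most $\eta|D_t|$, the sign of $D_t$ cannot change.

(b) The lifted phase starts in $[-\frac1{30},\frac1{30}]$. Its increments lie in $[-\delta,2b]$ and are positive on $[-\frac1{30},\frac1{16}]$. It therefore never falls below $-\frac1{30}$, and it exceeds $0.24$ at the last point of the stage. By (a), the orbit on $\Gamma_j$ that starts $3\delta$ ahead moves from below $0.1$ to above $0.2$ in the same time.

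The minimum of $G_j-\mathrm{id}$ is attained at some $\theta_*\in[0.1,0.15]$. Since $|G_j''|\le2$,
$$0<G_j(\theta)-\theta\le\frac1{4M^2}+(\theta-\theta_*)^2 .$$
The orbit of $\theta_*$ thus needs at least $M$ steps to pass $\theta_*+1/(2M)\le0.2$. As $G_j$ is increasing, so does any orbit starting below $\theta_*$. ∎

*Proof of Proposition 1.* Fix $\ell$. In a resonant run, let $t_-$ and $t_+$ be the times of gates $j-1$ and $j$. Lift the phase in stage $j$ so that it starts near $0$. The *type* of the run consists of:

- the length $m_j$;
- the sequence of chambers at times $t_--\ell,\dots,t_++\ell$;
- the lift of $W_\pm$ containing the phase at time $t_+$.

There are at most $2^{\ell/2}$ lengths and $C2^{\ell/2}$ lifts. Given $m_j$, the chambers are determined by the positions and signs of the gates, which gives at most $C\ell^k$ choices. There are thus at most $C\ell^k2^\ell$ types.

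We claim that the parameters on the line that admit a given type form a set of diameter at most $4^{-\ell}$. Otherwise, take two with $\alpha=a_j'-a_j>4^{-\ell}$, and align their runs at $t_-$.

If $d^u_t=d_t$ for some $t\in[t_-,t_++1]$, Lemma 2 gives $d^u_{t_++\ell}\ge4^{\ell-1}\alpha>2\delta$, which is impossible. Similarly, $d^s_t=d_t$ would give $d^s_{t_--\ell}>2\delta$. Hence
$$d_t=\max(d^\theta_t,\alpha)\qquad(t_-\le t\le t_++1).$$
At $t=t_\pm$, the second inequality in (3) now gives $d_{t+1}\le d_t$. The first then gives $5d^\theta_t\le(1+\eta)d_t$. Therefore
$$d_{t_\pm}=\alpha,\qquad d^\theta_{t_\pm}\le\alpha/4. \tag{4}$$

Let $D_t$ be the lifted phase of the $a'$-orbit minus that of the $a$-orbit. By (3) and (4), $|D_{t_-+1}|\le\eta\alpha$. Since $g_j$ is a rotation, during stage $j$ we have
$$D_{t+1}\ge D_t+\alpha-\eta\max(|D_t|,\alpha).$$
By induction, $D_t\ge\alpha/2$ for $t_-+2\le t\le t_+$. At time $t_+$ both phases lie in the same lifted window, so $d^\theta_{t_+}=D_{t_+}\ge\alpha/2$. This contradicts (4).

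The $(j,\ell)$-resonant parameters therefore have length at most $C\ell^k2^{-\ell}$. Summing over $\ell\ge M$ proves the bound. The resonant sets are measurable, because each itinerary is defined by closed conditions on a compact set. ∎

Let $K_0$ be one plus a bound on $|\partial_\varphi z^+|$ for the maps $F_a$. A *horizontal curve* is a $K_0$-Lipschitz graph $z=z(\varphi)$ in $V$ over a closed interval of length one in the lifted coordinate $\varphi$.

**Lemma 5.**

(a) *For all $t,m,j$, the points of $V$ whose orbits lie over the core of stage $j$ at times $t,\dots,t+m-1$ have volume at most $C2^{-m}$.*

(b) *Let $O$ be open in $V$, with $V\cap f^{-1}(O)\subset O$. If $O$ meets every horizontal curve, then it has full measure.*

*Proof.* Along a $K_0$-Lipschitz graph, $d\varphi^+/d\varphi\ge N-1$ and $|dz^+/d\varphi|\le(L+1)K_0$. The image is therefore again a $K_0$-Lipschitz graph.

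For a $C^2$ graph, differentiating once more bounds the second derivative of the image by
$$C+\frac{L+1}{(N-1)^2}|z''|\le C+\tfrac12|z''|.$$
All iterates of the circles $z=\text{const}$ thus have uniformly bounded second derivatives. Along them, $\log(d\varphi^+/d\varphi)$ is uniformly Lipschitz in $\varphi$. Preimages of intervals shrink geometrically. Hence $\varphi_0\mapsto\varphi_t$ has distortion at most $C$ on the preimage of any lifted unit interval.

(a) Cut such a circle into intervals that are mapped at time $t$ onto unit intervals centred at $p_j$. In each image, the points that stay over the core for $m$ consecutive times form one interval of length at most $2^{-m}$. Apply the distortion bound and Fubini's theorem.

(b) Horizontal curves form a compact set, modulo integer shifts of $\varphi$. The $\varphi$-length of the part of a curve in $O$ is positive and lower semicontinuous, so it is at least some $c>0$.

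Take any point of a circle $z=\text{const}$, and pull back the unit interval centred at its $t$-th iterate. This gives arbitrarily short intervals containing the point, in which $O$ has relative length at least $c/C$. By the Lebesgue density theorem, $O$ has full measure in the circle. Apply Fubini's theorem. ∎

**Lemma 6.** *Suppose $\Phi_j$ is irrational for all $j\in\mathcal J$, and $\Phi_0,\Phi_k>0$. Then every horizontal curve contains a point whose orbit enters $\{y_1>\frac23\}$.*

*Proof.* Let $R$ be the closure of the forward orbit of the curve, so that $f(R)\subset R$. It suffices to show that $R$ meets the relatively open set $\{y_1>\frac23\}$.

Over the core of a stage or gate, a *plate* is the graph of a $1$-Lipschitz map $u\mapsto(\theta,s)$. A *sheet over an arc $J$* is the graph of a $1$-Lipschitz map $(u,\theta)\mapsto s$ with $\theta\in J$. In both cases, $u$ covers its whole chamber range and $s$ stays within its chamber range. A sheet is *full* if $J=\mathbb T$. We use three graph transforms.

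- **(G1)** The image of a plate of stage $j$ contains a plate of stage $j$ and a plate of gate $j$. The same holds for full sheets.
- **(G2)** For $0\le j<k$, the image of a sheet of gate $j$ over $W_+$ contains a plate of stage $j+1$.
- **(G3)** The image of a full sheet of gate $-1$ contains a sheet of stage $0$ over $J_0=[-0.01,0.01]$.

To check these, let $v$ and $w$ be the independent and dependent variables of the graph. In (G3), restrict to $|\theta|\le\frac18$. In each case $F_a$ sends $v$ to $A(v)$, independently of $w$. The map $A$ covers the target range with a margin, and $A^{-1}$ is $10$-Lipschitz. The equation $v=A^{-1}(v^+-\text{error}(v,w(v)))$ is therefore solved by contraction.

For plates and for (G2), distances in $v$ grow by a factor of at least $4$. Distances in $w^+$ are at most $3$ times the original distances in $v$. In the other cases the corresponding factors are $1/11$ and $\eta$. The new graph is thus $1$-Lipschitz.

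*Step 1: $R$ contains a plate of stage $-1$.* A piece of the curve over the reset region is mapped to a graph over the core of stage $-1$, inside its chamber. Take successive images, each restricted to that core. The fibre map does not depend on $\varphi$ there, so a slope bound $\vartheta$ improves at each step to $(2\vartheta+1)/9$. Eventually the graph is a plate.

*Step 2: if $j\in\mathcal J$ and $R$ contains a plate of stage $j$, then it contains a full sheet of stage $j$.* Iterating (G1) gives plates $P_t\subset R$. By compactness, some orbit has $x_t\in P_t$ for all $t$. Its limit set is invariant, and lies in $\Gamma_j$ by Lemma 3. By Denjoy's theorem, a $C^2$ circle diffeomorphism with irrational rotation number is minimal, so the limit set equals $\Gamma_j$. By the Arzelà–Ascoli theorem, $R$ contains a plate through every point of $\Gamma_j$.

Iterate (G1) on any full sheet, and take a subsequential limit $\Sigma$. Every $x\in\Sigma$ has an infinite backward orbit $(x_{-t})$ in the chamber. We show that $x\in R$.

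Fix $t$, and let $p\in\Gamma_j$ have the same phase as $x_{-t}$. Both points have infinite backward orbits in the chamber, so by Lemma 2(b) their distance is attained in $u$. By Lemma 2(a), it is at most $2\delta4^{-t}$.

Take a plate in $R$ through $p$ and transform it $t$ times. Let $x'$ be the point of the resulting plate with the same $u$ as $x$. Its preimage $x'_{-t}$ lies on the plate through $p$, so their distance is also attained in $u$ and is at most $2\delta4^{-t}$.

The orbits of $x$ and $x'$ thus have $d_{-t}\le4\delta4^{-t}$ and $d^u_0=0$. By Lemma 2(a), $d_i=\max(d^\theta_i,d^s_i)$ for $-t\le i\le0$. Hence $d_{i+1}\le3d_i$, and $d_0\le4\delta(3/4)^t$. Since $x'\in R$ and $t$ is arbitrary, $x\in R$.

*Step 3: if $R$ contains a sheet of stage $0$ over $J_0$, then it contains a sheet of gate $0$ over $W_+$.* Extend the given sheet to a full sheet $\Sigma_0$, using a $1$-Lipschitz retraction of $\mathbb T$ onto $J_0$. Transform it $t$ times within stage $0$ and once more to gate $0$. Let $\Sigma'_t$ be the part over $W_+$.

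Every point of $\Sigma'_t$ is the image of a point $x_t$ with $x_0\in\Sigma_0$. We may lift the phases so that $|\theta(x_t)-\theta^\circ|\le2\delta$, where $\theta^\circ=g_0^{-1}(\frac14)$.

The interval $I=[\theta^\circ-5\delta,\theta^\circ+5\delta]$ is shorter than the step of $G_0$ at its left endpoint, which exceeds $10^{-4}$. Each $G_0^{-t}(I)$ therefore has length at most $2b$. Since $\Phi_0>0$, these intervals move to $-\infty$ in steps of at most $2b$. Choose $t$ with $G_0^{-t}(I)\subset[-2b,2b]$.

Use Lemma 4(a) to compare $(x_i)$ with the two orbits on $\Gamma_0$ that end at the endpoints of $I$. This gives $|\theta(x_0)|\le2b+3\delta$, so $\theta(x_0)\in J_0$. Hence $\Sigma'_t\subset R$.

*Step 4: conclusion.* Steps 1–3 and (G1)–(G3) give a plate of stage $1$ in $R$. Repeating Step 2, (G1) and (G2) gives a plate of stage $k$.

Iterate (G1) to obtain plates $P_t$ of stage $k$ and an orbit $x_t\in P_t$. By Lemma 4(a) and $\Phi_k>0$, its lifted phase tends to infinity, in steps of at most $2b$. At some time the phase is within $2b$ of $\frac12$ modulo one. The image of that $P_t$ contains a plate of gate $k$ with $\theta\in[0.4,0.6]$. A point of this plate with $y=0$ is mapped into $\{y_1>\frac23\}$. ∎

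*Proof of Proposition 2.* Fix $t_0$, and let $O$ be the set of points whose orbits lie in $\{y_1>\frac23\}$ at some time $t\ge t_0$. The $t_0$-th image of a horizontal curve contains a horizontal curve. By Lemmas 6 and 5(b), $O$ has full measure. This proves the first claim.

For a run, put $\ell_i=\min(m_i,m_{k-i})$. Lemma 4(b) gives $\ell_0\ge M$. Let $1\le i\le k/2$ and $j\in\{i,k-i\}$. Stage $i-1$ precedes stage $j$, and stage $k-i+1$ follows it. If $\ell_{i-1}\ge M$, non-resonance gives $m_j>\Psi(\ell_{i-1})$. By induction,
$$\ell_i\ge\Psi^{(i)}(M)\ge M .$$
Since $\lfloor k/2\rfloor=q-1$, some stage has length at least $m_*=\Psi^{(q-1)}(M)$.

If $x_0\in V_{\rm s}$ and $\tau\le T$, Lemma 1 shows that such a stage begins before time $T$. By Lemma 5(a), these points have volume at most $CT2^{-m_*}$. This equals $C/T$, because $T=2^{m_*/2}$. ∎

We will also use the following bound, obtained by induction on $i$. For each fixed $i\ge1$ and all large $T$,
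$$(\Psi^{-1})^{(i)}(T)\le C\log^{(i)}T. \tag{5}$$

*Proof of Theorem 1.* Work on a ball containing $V$. Let $v_j=\partial F_a/\partial a_j$ at $a=0$. Choose $\bar a>0$ small, and then $\varepsilon_1>0$ much smaller. By Assumption 1, the Cameron–Martin space contains elements $h_j$ with $\|h_j-v_j\|_{C^r}\le\varepsilon_1$. Put $h_a=\sum_ja_jh_j$ and $Q=[-\bar a,\bar a]^{k+2}$.

Fix any $f$ with $\|f-F_0\|_{C^r}\le\varepsilon_1$, and let $f_a=f+h_a$. Its error has $C^r$ norm $O(\varepsilon_1+\bar a^2)$ and Lipschitz constant $O(\varepsilon_1+\bar a)$ in $a$. The family is therefore admissible.

Let $\Phi^\circ_j=\omega$ for $j\in\mathcal J$, and $\Phi^\circ_0=\Phi^\circ_k=0$. By Lemma 3, the map $\Phi:Q\to\mathbb R^{k+2}$ is continuous and
$$|\Phi(a)-\Phi^\circ-a|_\infty\le\bar a/2 .$$
If $|w-\Phi^\circ|_\infty\le\bar a/2$, then $a\mapsto a-\Phi(a)+w$ maps $Q$ into itself. By Brouwer's theorem, $w\in\Phi(Q)$.

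For large $M$, the image $\Phi(Q)$ therefore contains
$$Y_M=\Big\{w:\ w_j\in\mathcal D\cap[\omega-\tfrac{\bar a}2,\omega+\tfrac{\bar a}2]\ \ (j\in\mathcal J),\quad 0<w_0,w_k\le\tfrac1{4M^2}\Big\}.$$
This set has volume at least $cM^{-4}$. By Lemma 3 and (1) with $\lambda=1$, the restriction of $\Phi$ to $\Phi^{-1}(Y_M)$ is $4$-Lipschitz. Hence $\operatorname{vol}\Phi^{-1}(Y_M)\ge cM^{-4}$.

By Proposition 1 and Fubini's theorem, removing the resonant parameters costs at most $C2^{-M/2}$. So $f_a$ satisfies the hypotheses of Proposition 2 on a set of parameters of volume at least $cM^{-4}$, uniformly in $f$.

Let $T=\Psi^{(q)}(M)$. For a map $\tilde f$, let $p_T(\tilde f)$ be the probability over $\mathbf x_0$ that the orbit stays in $V$ and $T<\tau<\infty$. The density of $\mathbf x_0$ is bounded and positive. For the parameters just found and large $M$, Proposition 2 gives $p_T(f_a)\ge\frac12P(\mathbf x_0\in V_{\rm s})>0$. Thus
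$$\int_Qp_T(f+h_a)\,da\ge cM^{-4}. \tag{6}$$

Let $\hat h_j$ be the centred Gaussian variable associated with $h_j$, and let $\|\cdot\|_{\mathcal H}$ be the Cameron–Martin norm. The Cameron–Martin formula [19] states that
$$\mathbb E\,p_T(\mathbf f)=\mathbb E\Big[p_T(\mathbf f+h_a)\exp\Big(-\sum_ja_j\hat h_j-\tfrac12\|h_a\|_{\mathcal H}^2\Big)\Big].$$
By full support, the event
$$\mathcal N=\{\|\mathbf f-F_0\|_{C^r}\le\varepsilon_1,\ \max_j|\hat h_j|\le A\}$$
has positive probability for large $A$. On $\mathcal N$, the exponential is bounded below uniformly over $Q$. Averaging over $a$ and using (6),
$$P\big(\Psi^{(q)}(M)<\tau<\infty\big)\ge cM^{-4}.$$
For a general large $T$, take the least $M$ with $\Psi^{(q)}(M)\ge T$, and apply (5). ∎

*Proof of Theorem 2 and Corollary 2.* Let $B_0$ be a ball in $V_{\rm s}$. Put $\mu_\sigma=F_{a^*}$, where $a^*_0=a^*_k=\sqrt\sigma$ and the other entries vanish. Let $M=\lfloor\sigma^{-1/4}/3\rfloor$. We show that the hypotheses of Proposition 2 hold with probability tending to one.

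With probability tending to one, $\|\mathbf h\|_{C^r}\le\sigma^{-1/4}$ on a ball containing $V$. Then $\mathbf f$ is admissible, and Lemma 3 gives $\Phi_0,\Phi_k=\sqrt\sigma+O(\sigma^{3/4})$. This is condition 2.

Fix $j\in\mathcal J$ and $0<\varepsilon\le\varepsilon_0$. Choose $h_j$ in the Cameron–Martin space of $\mathbf h$, sufficiently $C^r$-close to $v_j$ in terms of $\varepsilon$. Write $\mathbf h=\mathbf h^\perp+\xi h_j$, where $\xi$ is a non-degenerate Gaussian scalar independent of $\mathbf h^\perp$.

Condition on $\mathbf h^\perp$, and let $\xi$ range over a fixed bounded interval $I$. For small $\sigma$, the resulting maps form an $\varepsilon$-admissible family, with $a_j=\sigma\xi$ and the other parameters equal to those of $a^*$.

For $j\ge1$, Proposition 1 shows that the values $\xi\in I$ that are $(j,\ell)$-resonant for some $\ell\ge M$ have length at most $C2^{-M/2}/\sigma\to0$. Since $I$ is arbitrary, condition 3 holds with probability tending to one.

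For condition 1 we use the first-order expansion of the rotation number, as in [20]. On the chamber of stage $j$ we have $\mu_\sigma=F_0$, and $\Gamma_j$ converges to the unperturbed circle as $\sigma\to0$. Uniformly in $\theta$,
$$G_j(\theta)=\theta+\omega+\sigma\big(w(\theta)+\xi w_1(\theta)\big)+o(\sigma).$$
Here $w$ and $w_1$ are the $\theta$-components of $\mathbf h^\perp$ and $h_j$ along that circle. They are continuous, and $|w_1-1|\le C\varepsilon$.

The rotation number is the mean displacement under any invariant probability measure. These measures converge weakly to Lebesgue measure, because $\omega$ is irrational. Hence
$$\frac{\Phi_j-\omega}{\sigma}\longrightarrow\int w+\xi\int w_1 .$$
By continuity, as $\xi$ ranges over $I$, the values of $\Phi_j$ cover an interval of length at least $(1-C\varepsilon-o(1))\sigma|I|$ within distance $O(\sigma)$ of $\omega$. Since $\omega$ is a density point of $\mathcal D$, all but $o(\sigma)$ of this interval lies in $\mathcal D$.

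Also $G_j\to g_j$ in $C^r$, uniformly for $\xi\in I$, so (1) holds with $\lambda=o(1)$. By Lemma 3, $\Phi_j$ is $(1+C\varepsilon+o(1))\sigma$-Lipschitz in $\xi$ on the set where $\Phi_j\in\mathcal D$. That set therefore occupies a fraction at least $1-C\varepsilon-o(1)$ of $I$.

Approximate the density of $\xi$ from below by step functions, and apply Fatou's lemma in $\mathbf h^\perp$. This gives
$$\liminf_{\sigma\to0}P(\Phi_j\in\mathcal D)\ge1-C\varepsilon .$$
As $\varepsilon$ is arbitrary, condition 1 holds with probability tending to one.

By (5), $\Psi^{(i)}(M)\ge\exp^{(i)}(\sigma^{-1/5})$ for $i=q-1,q$ and small $\sigma$. Proposition 2 now proves Theorem 2, and shows that violations occur infinitely often.

Each violation is the image of a point in the zone of gate $k$, so it lies over the reset region. By Lemma 1, a complete run separates it from the next violation. That run has length at least $\Psi^{(q-1)}(M)$, which proves Corollary 2. ∎

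## References

[1] K. Polymenakos, L. Laurenti, A. Patane, J.-P. Calliess, L. Cardelli, M. Kwiatkowska, A. Abate, and S. Roberts, "Safety guarantees for iterative predictions with Gaussian processes," *IEEE CDC*, 2020. arXiv:1912.00071.

[2] A. Girard, C. E. Rasmussen, J. Quiñonero Candela, and R. Murray-Smith, "Gaussian process priors with uncertain inputs: application to multiple-step ahead time series forecasting," *Advances in Neural Information Processing Systems*, 2003.

[3] M. P. Deisenroth and C. E. Rasmussen, "PILCO: A model-based and data-efficient approach to policy search," *ICML*, 2011.

[4] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," *IEEE CDC*, 2018.

[5] M. Prajapat, J. Köhler, A. Lahr, A. Krause, and M. N. Zeilinger, "Finite-sample-based reachability for safe control with Gaussian process dynamics," arXiv:2505.07594, 2025.

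[6] L. Hewing, E. Arcari, L. P. Fröhlich, and M. N. Zeilinger, "On simulation and trajectory prediction with Gaussian process dynamics," *L4DC*, 2020.

[7] S. Ridderbusch, S. Ober-Blöbaum, and P. Goulart, "The past does matter: correlation of subsequent states in trajectory predictions of Gaussian process models," arXiv:2211.11103, 2022.

[8] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," *Advances in Neural Information Processing Systems*, 2017.

[9] J. Jackson, L. Laurenti, E. Frew, and M. Lahijanian, "Safety verification of unknown dynamical systems via Gaussian process regression," arXiv:2004.01821, 2020.

[10] C. Grebogi, E. Ott, and J. A. Yorke, "Super persistent chaotic transients," *Ergodic Theory and Dynamical Systems*, vol. 5, pp. 341–372, 1985.

[11] Y. Do and Y.-C. Lai, "Extraordinarily superpersistent chaotic transients," *Europhysics Letters*, vol. 67, pp. 914–920, 2004.

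[12] Yu. Ilyashenko and A. Negut, "Invisible parts of attractors," arXiv:0901.0316, 2009.

[13] Yu. Ilyashenko and D. Volk, "Cascades of ε-invisibility," arXiv:0906.3567, 2009.

[14] V. I. Arnold, "Instability of dynamical systems with several degrees of freedom," *Soviet Mathematics Doklady*, vol. 5, pp. 581–585, 1964.

[15] M. R. Herman, "Mesure de Lebesgue et nombre de rotation," in *Geometry and Topology*, Lecture Notes in Mathematics 597, Springer, 1977.

[16] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer, 1977.

[17] J. Moser, "A rapidly convergent iteration method and non-linear differential equations II," *Annali della Scuola Normale Superiore di Pisa*, vol. 20, pp. 499–535, 1966.

[18] M. R. Herman, "Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations," *Publications Mathématiques de l'IHÉS*, vol. 49, pp. 5–233, 1979.

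[19] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[20] P. Brunovský, "Generic properties of the rotation number of one-parameter diffeomorphisms of the circle," *Czechoslovak Mathematical Journal*, vol. 24, pp. 74–90, 1974.
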